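# The Minimax Value of Sampler Refresh in KL-Regularized RLVR: A Pass@k Recursion, Matching Round Lower Bounds, and One-Shot Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) regenerates its rollouts throughout training, whereas static weighted supervised fine-tuning (SFT) generates them once. Both can aim at the same Boltzmann policy, so the choice between them turns on rollout cost. This paper determines that cost for every number of sampler refreshes and every pass@k curve of the reference policy. The setting is a binary verifier and an arbitrary finite policy class $\Pi$ containing the target. With about $B\log|\Pi|$ rollouts in $K$ generation rounds, the minimax value gap at low temperature $\beta$ is of order $\varepsilon_K+\beta\varepsilon_1$, where
$$\varepsilon_0=1,\qquad \varepsilon_k=\frac1B\Big(1+\sum_{j=1}^{B-1}\min\{\varepsilon_{k-1},\,1-\text{pass@}j\}\Big).$$
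The upper and lower bounds agree up to polylogarithmic factors in the budget. One round thus attains the average of the pass@k curve, and unlimited rounds attain its endpoint. Refresh cannot reduce the regularization term. For slowly decaying power-law failure curves, one-shot weighted SFT is minimax optimal among all online algorithms. Under uniform coverage, each additional round can save a polynomial factor. A single algorithm with one likelihood fit per round attains the rate without knowing the curve.

## 1 Introduction

Online RLVR methods such as GRPO [1] alternate between generating verified rollouts and updating the policy that generates them. A static pipeline is much easier to run: it samples from the reference policy, attaches weights, and fits once. Between these designs lie pipelines that refresh the sampler a few times. Choosing among them requires knowing what a refresh is worth.

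Shu et al. [2] settle the population side of this comparison. They identify the weights under which reference-sampled SFT has the same target as KL-regularized RLVR, and they show that exact refreshed iterates cover correct completions increasingly well. Their results leave the finite-sample comparison open. An exact iterate already contains the information that rollouts are meant to supply, and their one-shot certificate is not compared with what an online learner can achieve. Other work shows that adaptive sampling turns a multiplicative coverage cost into an additive one [3, 4]. Those guarantees concern unregularized accuracy, for deterministic models or a unique correct response, and use a number of rounds that grows with the accuracy.

This paper gives the whole tradeoff. Let $f(j)$ be the probability that $j$ reference rollouts on a random prompt all fail, and let $B$ be the rollout budget per unit of model complexity. One round has error equal to the average of $f$ up to $B$. Each later round truncates the curve at the current error and averages again. The KL penalty adds $\beta$ times the first average, however many rounds are used (Section 3).

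This **refresh law** decides when static training can replace online RLVR. If $f$ decays like $j^{-\gamma}$ with $\gamma<1$, its average and endpoint have the same order, and one round is optimal. If every prompt has pass rate $1/C_{\rm cov}$, reaching gap $\eta$ costs
$$\widetilde\Theta\Big(\log|\Pi|\cdot\Big[\frac{1+\beta C_{\rm cov}}{\eta}+\frac{C_{\rm cov}}{\eta^{1/K}}\Big]\Big)$$
rollouts, so the rounds can form a strict hierarchy.

The upper bound uses earlier fits to screen prompts and reserves long reference searches for prompts on which they all fail. Its last fit serves as both a generator and a ranker, so no extra round is spent learning to combine the fits (Section 4). The lower bound turns the recursion into nested hidden sets of prompts, of which each round can expose only one. Further lower bounds identify the learners for which the one-round rate cannot be improved (Section 5).

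## 2 Round-Limited RLVR and the Reference Failure Curve

A minimax comparison needs a class of problems and a definition of a round.

### 2.1 The Target and Its Coverage

Prompts and completions range over countable sets. Prompts have law $\rho$, and the verifier $r(x,y)\in\{0,1\}$ is deterministic. The objective and its optimizer are
$$\mathcal J_{\rm RL}(\pi)=\mathbb E_{x\sim\rho}\big[\mathbb E_{\pi}r-\beta D_{\rm KL}(\pi\|\pi_{\rm ref})\big],\qquad \pi^*(y\mid x)=\frac{\pi_{\rm ref}(y\mid x)e^{r(x,y)/\beta}}{Z(x)}.$$
By the Gibbs variational identity, $\mathrm{Gap}(\pi)\triangleq\mathcal J_{\rm RL}(\pi^*)-\mathcal J_{\rm RL}(\pi)$ is the $\rho$-average of
$$\mathrm{gap}_x(\pi)=\beta D_{\rm KL}(\pi\|\pi^*)=\beta\ln Z(x)-\mathbb E_\pi r+\beta D_{\rm KL}(\pi\|\pi_{\rm ref}).\tag{1}$$

The policy class $\Pi$ contains $\pi^*$ and satisfies $\ln|\Pi|\le d$, where $d\ge1$. Write $s_\pi=\ln(\pi/\pi_{\rm ref})$. Every $\pi\in\Pi$ is assumed to have the same support as $\pi_{\rm ref}$ and to satisfy
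$$s_\pi(x,y)-s_\pi(x,y')\le1/\beta\tag{2}$$
on that support. The target has both properties, so policies without them can be discarded in advance. Condition (2) implies $s_\pi\le1/\beta$.

Let $p(x)=\pi_{\rm ref}(r=1\mid x)$. A *failure curve* is a function $f(j)=\mathbb E(1-P)^j$, where $P$ is a random variable in $[0,1]$ and $f(0)=1$. The class $\mathcal I(f,d)$ consists of all instances as above with
$$\mathbb E_x(1-p(x))^j\le f(j)\qquad\text{for all }j.$$
These are the instances whose reference pass@$j$ is at least $1-f(j)$.

### 2.2 Rounds and Rollout Budgets

A *rollout* is one completion together with its verifier score. A *session* makes rollouts on one prompt, one at a time. It chooses each completion, and when to stop, from earlier rounds, internal randomness, and its own scores. It does not see the scores of other sessions in the same round.

A *round* is a finite collection of sessions, executed on a schedule of time slots fixed when the round begins. At each of its slots, a session makes its next rollout unless it has stopped. The learner may end the round at any moment on the basis of everything it has seen. Thus $K$ rounds allow $K-1$ sampler refreshes, and unlimited rounds allow every online algorithm. The KL anchor stays fixed throughout.

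A learner knows $\rho$, $\pi_{\rm ref}$, $\Pi$, and $\beta$. It may choose arbitrary prompts and completions, and it may return any policy. The returned policy has no access to the verifier. Let $\mathfrak M_K(n)$ be the minimax expected gap over $\mathcal I(f,d)$ among learners with at most $K$ rounds and $n$ rollouts. Define $\mathfrak M_\infty(n)$ in the same way with no round limit.

## 3 The Refresh Law for Fixed-Reference RLVR

For $B=2^\ell$, define
$$\varepsilon_0=1,\qquad \varepsilon_k=\frac1B\Big(1+\sum_{j=1}^{B-1}\min\{\varepsilon_{k-1},f(j)\}\Big),\qquad R_K(B)=\varepsilon_K+\beta\varepsilon_1.\tag{3}$$
Theorem 1 identifies $R_K$ as the minimax gap (proofs in Appendices A and B).

**Theorem 1 (Refresh Law).** *There are absolute constants $B_0,c,C>0$ with the following property. Let $B=2^\ell\ge B_0$, $d\ge\ell^2$, and $0<\beta\le1/(8\ln B)$. Let $f$ be any failure curve with $\Pr(P\le1/2)\ge\ell/B$. Then for $1\le K\le\ell$,*
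$$n\ge CK^3\ell^2\,dB\ \Longrightarrow\ \mathfrak M_K(n)\le2R_K(B),$$
$$n\le c\,dB/\ell^6\ \Longrightarrow\ \mathfrak M_K(n)\ge cR_K(B)\quad\text{and}\quad\mathfrak M_\infty(n)\ge cR_\ell(B).$$

The condition on $P$ excludes only references that already pass nearly every prompt more than half the time. Higher temperatures are treated in Proposition 7.

The sequence $\varepsilon_k$ is nonincreasing, and Appendix C verifies that
$$\varepsilon_1=\frac1B\sum_{j=0}^{B-1}f(j),\qquad \varepsilon_k\ge\max\Big\{\frac1B,f(B)\Big\},\qquad \varepsilon_\ell\le\frac3B+f(B/2).\tag{4}$$
One round therefore pays the average of the curve. Logarithmically many rounds pay its endpoint, plus $1/B$ and the regularization term. Further rounds do not improve the rate.

**Remark.** The two terms of $R_K$ respond differently to refresh because the verifier exposes only one kind of mistake. A wrong completion is detected as soon as the current policy produces it. An omitted correct completion produces no failed rollout, yet it costs order $\beta$ in (1). Finding such omissions requires searching prompts that already appear solved.

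When $\beta\ln B$ is small, the constants in Theorem 1 can be absorbed into the budget. The law is therefore informative even when a constant fraction of prompts remains unsolved. The next two corollaries are proved in Appendix C.

**Corollary 2 (Leading Constant).** *Under the hypotheses of Theorem 1, let $B\to\infty$ with $\beta\ln B\to0$ and $\Pr(P\le1/2)\ge2\ell^2/B$. Then, uniformly in $f$, $d$, and $K$,*
$$\mathfrak M_K\big(C\ell^5dB\big)\le(1+o(1))R_K(B),\qquad \mathfrak M_K\big(c\,dB/(2\ell^7)\big)\ge(1-o(1))R_K(B).$$

**Corollary 3 (Two Coverage Regimes).**

*(a) If $f(j)\asymp j^{-\gamma}$ for a fixed $\gamma\in(0,1)$ and $\beta\le1$, then $R_K(B)\asymp B^{-\gamma}$ for every $K\ge1$.*

*(b) Let $P\equiv1/C_{\rm cov}$ for an integer $C_{\rm cov}\ge2$. Suppose that $\eta$, $\beta\ln(C_{\rm cov}/\eta)$, and $\ln^2(C_{\rm cov}/\eta)/d$ are below a small absolute constant. For every $K\ge1$, the least budget with $\mathfrak M_K(n)\le\eta$ is*
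$$d\Big(\frac{1+\beta C_{\rm cov}}{\eta}+\frac{C_{\rm cov}}{\eta^{1/K}}\Big),$$
*up to factors polylogarithmic in $C_{\rm cov}/\eta$.*

**Remark.** Slow polynomial decay as in part (a) has been reported for language models [5, 6]. In that regime, one round matches every online learner. In part (b), one refresh suffices whenever $\eta\le(\beta+1/C_{\rm cov})^2$. If instead $C_{\rm cov}=1/\eta$ and $\beta\le\eta$, the cost is $d\,\eta^{-1-1/K}$, and each added round lowers the exponent.

## 4 Screened Refresh as Weighted Likelihood

The upper bound needs one weighted-likelihood fit per round. For $\pi\in\Pi$, define the *clipped sampler* $\bar\pi$ as follows: draw $y\sim\pi$, and replace it by a fresh reference draw if $\pi(y\mid x)>4B^3\pi_{\rm ref}(y\mid x)$. Discarded draws count against the budget.

---

**Algorithm 1: Screened refresh.** The inputs are $n,K,B,\beta,\pi_{\rm ref},\Pi$. For $k=1,\dots,K$, run both phases.

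*Phase 1: generation.* Allot $n/K$ rollouts to the round. While at least $2B$ of them remain, run the following session.

1. Draw $x\sim\rho$, $y_0\sim\pi_{\rm ref}$, and $y_j\sim\bar\pi_j$ for $1\le j<k$. Verify these completions.
2. Start a *search* if $y_0$ is correct or if none of $y_1,\dots,y_{k-1}$ is correct. In round 1, every session searches.
3. A search draws up to $B$ fresh reference rollouts and accepts each with probability $e^{(r-1)/\beta}$. It stops at the first accepted completion, denoted $y^*$.

The session's *group* consists of $y_0,\dots,y_{k-1}$, together with $y^*$ if it exists.

*Phase 2: fitting.* Let $\pi_k\in\Pi$ maximize the sum, over this round's sessions, of
$$L_\pi=\ln\pi(y^*\mid x)+\mathbf 1\{k=K\ge2\}\sum_{(y^+,y^-)}\big[\ln\pi(y^+\mid x)-\ln\pi(y^-\mid x)\big].\tag{5}$$
The first term is omitted if $y^*$ does not exist. The sum runs over all correct–wrong pairs in the group.

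*Output policy $q$.* Given $x$, draw $y_j\sim\bar\pi_j$ independently for $1\le j\le K$. Return the first $y_j$ with $s_{\pi_K}(x,y_j)\ge\max_i s_{\pi_K}(x,y_i)-3$.

---

An accepted completion has law exactly $\pi^*$, so no normalizer has to be estimated. The pair term in (5) gives each group member a weight proportional to its reward minus the group mean. It appears only in the last fit.

**Theorem 4 (Screened-Refresh Guarantee).** *Let $B=2^\ell\ge B_0$, $\beta\le1/(8\ln B)$, $K\le\ell$, and $n\ge CK^3\ell^2dB$. On every instance in $\mathcal I(f,d)$, Algorithm 1 satisfies*
$$\mathbb E\,q(r=0\mid x)\le f(B)+\frac{\varepsilon_K}{\ell},\qquad \mathbb E\,\mathrm{Gap}(q)\le(1+4\beta\ln B)f(B)+\frac{R_K(B)}{\ell}.$$
*For $K=1$, the unclipped fit also satisfies $\mathbb E\,\mathrm{Gap}(\pi_1)\le3\varepsilon_1$.*

The algorithm does not use $f$, so the theorem applies with each instance's own curve. The first inequality says that the trained policy's pass@1 is at least the reference's pass@$B$, less $\varepsilon_K/\ell$.

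Likelihood fitting controls the squared Hellinger distance $h_x(q)=\sum_y(\sqrt q-\sqrt{\pi^*})^2$. The next proposition converts it into RLVR value without the local density-ratio condition used in [2] (proof in Appendix A).

**Proposition 5 (Global Value Transfer).** *If $q(\cdot\mid x)\le e^{L}\pi_{\rm ref}(\cdot\mid x)$, then*
$$\mathrm{gap}_x(q)\le\min\big\{1+\beta L,\ \ q(r=0\mid x)+\beta(3+L)h_x(q)\big\}.$$

The output rule keeps both terms small. It almost always returns a correct candidate, and it departs from the first fit only rarely.

## 5 When One-Shot Replacement Is Optimal

Algorithm 1 improves on one round by using negative weights and by selecting among several generations. Without either ingredient, the worst-case rate returns to $\varepsilon_1$.

A *weighted-SFT learner* is not given $\Pi$. It may repeatedly submit nonnegative weights on its past rollouts and receive a full description of a maximizer of $\sum_iw_i\ln\pi(y_i\mid x_i)$ over $\Pi$. Its queries and its output are otherwise unrestricted, and the worst case includes the tie-breaking rule. Iterative BOLT [2] with exact inner solves is such a learner. The results of this section are proved in Appendix B.

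**Theorem 6 (One-Shot Optimality).** *Under the hypotheses of Theorem 1, let $n\le c\,dB/\ell^6$. With any number of rounds, each of the following has worst-case expected gap at least $c\varepsilon_1$:*

*(a) every weighted-SFT learner;*

*(b) every learner that returns a member of $\Pi$.*

The one-round fit $\pi_1$ belongs to both families and attains this rate. At high temperature, one round is optimal without either restriction.

**Proposition 7 (High Temperature).** *Keep the other hypotheses of Theorem 1, but let $1/(8\ln B)<\beta\le1$. Set $\tilde\varepsilon=B^{-1}\sum_{j=0}^{B-1}f(j)(1-e^{-1/\beta})^j$. Then $\mathfrak M_1(C\ell^2dB)\le3\tilde\varepsilon$ and $\mathfrak M_\infty(c\,dB/\ell^6)\ge c\tilde\varepsilon/\ell^2$.*

One-shot optimality does depend on stopping each search at its first acceptance. One-shot BOLT instead draws a fixed number of rollouts per prompt.

**Proposition 8 (Fixed Rollout Groups).** *Under the hypotheses of Theorem 6, suppose a learner chooses all its rollouts before seeing any score. For every integer $a\in[2,B]$ with $\Pr(P\le1/a)\ge1/B$, its worst-case expected gap is at least $c\min\{\Pr(P\le1/a),\,a/B\}$.*

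**Remark.** If $\Pr(P\le t)=t^\gamma$ with $\gamma<1$, taking $a\asymp B^{1/(1+\gamma)}$ gives the lower bound $B^{-\gamma/(1+\gamma)}$. Stopping at the first acceptance attains $B^{-\gamma}$. On these curves, the stopping rule yields a polynomial gain and sampler refresh yields none.

## 6 Related Work and Positioning

**Adaptive sampling with a verifier.** Rajaraman et al. [3] use boosting to reduce the rollout cost for deterministic models from $\widetilde O(dC_{\rm cov}/\eta)$ to $\widetilde O(dC_{\rm cov}+d/\eta)$ in logarithmically many phases. Mousavi-Hosseini and Erdogdu [4] prove an additive rate of this kind, with a matching lower bound in terms of likelihood quantiles, for linear models with a margin and a unique correct response. These are the closest results, and they anticipate the unregularized, many-round end of the law. Trying the current policy before searching the reference appears in both and descends from boosting by filtering [7]. The contribution here is the minimax rate for each number of rounds and each curve, with stochastic policies, many correct completions, and the regularized objective.

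**Coverage and regularized post-training.** Coverage lower bounds are known for sharpening [8] and for exploration with linear softmax models [9]. Nishikawa and Suzuki [10] separate adaptive from fixed sampling for hierarchical, noisy rewards. Bai et al. [11] compete with best-of-$N$ through repeated proximal updates in a linear logistic model. Theorem 1 adds the dependence on the number of rounds. It also gives a worst-case counterpart to the empirical comparison between trained pass@1 and reference pass@k in [12].

**Likelihood fitting and limited adaptivity.** Tajwar et al. [13] observe that on-policy sampling and negative gradients are complementary. Joshi et al. [14] show that likelihood can favor a wrong hypothesis with smaller support, and the proof of Theorem 6(a) uses that mechanism. The upper bound uses the standard exponential-moment analysis of likelihood [15] and a Birgé–Massart comparison between KL and Hellinger distance [16]. The round lower bound follows the pattern of pointer chasing [17], with its levels chosen from the failure curve.

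## 7 Discussion and Scope

The refresh law reduces the choice between static and online training to a measurable comparison. If the average and endpoint of the reference failure curve are close, one well-allocated generation phase is minimax optimal. If they are far apart, recursion (3) gives the number of rounds needed to close the difference.

The lower bounds are worst-case over policy classes. A particular neural class may share structure between easy and hard prompts and benefit more from refresh, so Theorem 6 is compatible with the empirical gains in [2]. The upper bound assumes realizability and exact maximization, and its output uses up to $2K$ generations per response. The logarithmic factors are not optimized. Graded or noisy verifiers and misspecified classes are not covered.

## Appendix A. Screened-Refresh Proofs

Throughout the appendices, $\mu=\pi_{\rm ref}$ and $B\ge B_0$ is large enough for the numerical inequalities used. The prompt is suppressed when it is fixed.

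**Proof of Proposition 5.** The first bound follows from (1) and $Z\le e^{1/\beta}$.

For the second, let $\phi(t)=t\ln t-t+1$ and $z=\sqrt t$. If $z\le1$, then $\ln z\le z-1$ gives $\phi(t)\le(z-1)^2(2z+1)\le3(z-1)^2$. If $z\ge1$, then
$$\phi(t)=(z-1)^2\ln t+2(2z-1)\ln z-(z^2-1)\le(z-1)^2(\ln t+3).$$
Since $D_{\rm KL}(q\|\pi^*)=\sum_y\pi^*\phi(q/\pi^*)$, it follows that
$$D_{\rm KL}(q\|\pi^*)\le\sum_y\Big(3+\ln_+\frac q{\pi^*}\Big)\big(\sqrt q-\sqrt{\pi^*}\big)^2.\tag{6}$$
Now use $\ln(q/\pi^*)\le L+(1-r)/\beta$, together with $(\sqrt q-\sqrt{\pi^*})^2\le q$ wherever $q>\pi^*$. ∎

**Lemma 9 (Clipping).** *Suppose $\beta\le1/(8\ln B)$ and $p(x)\ge B^{-3}$. Then $\pi^*(r=0)\le B^{-5}$. A draw from $\pi$ is replaced with probability at most $4h_x(\pi)$, and every set $S$ satisfies*
$$\pi(S)\le2\pi^*(S)+2h_x(\pi),\qquad \bar\pi(S)\le2\pi^*(S)+6h_x(\pi).$$

*Proof.* From $Z\ge pe^{1/\beta}$ we get $\pi^*(r=0)\le B^{-5}$ and $\pi^*\le B^3\mu$. A replaced draw therefore has $\pi>4\pi^*$, and hence $\pi\le4(\sqrt\pi-\sqrt{\pi^*})^2$. This bounds the replacement probability. The set bounds follow from $\pi\le2\pi^*+2(\sqrt\pi-\sqrt{\pi^*})^2$. ∎

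Say that $\pi$ *misranks* a group if some correct–wrong pair in it has $s_\pi(y^+)-s_\pi(y^-)\le1/\beta-1$. The next lemma controls estimation and ranking through one quantity.

**Lemma 10 (One Fit).** *Condition on the rounds before $k$. For a fresh round-$k$ session, let $\bar c$ be the mean number of rollouts and let $\Delta(\pi)=1-\mathbb E\,e^{(L_\pi-L_{\pi^*})/2}$. If $\nu\triangleq n/(2KB)\ge4$, then*
$$\mathbb E\,\Delta(\pi_k)\le8Kd\bar c/n+e^{1-\nu/2}.$$
*Moreover, $\Delta(\pi)\ge\frac12\mathbb E[\mathbf 1\{y^*\text{ exists}\}h_x(\pi)]$. If $k=K\ge2$, then also $\Delta(\pi)\ge\frac14\Pr(\pi\text{ misranks the group})$.*

*Proof.* Write $e^{(L_\pi-L_{\pi^*})/2}=Ue^{-G/2}$. Here $U=\sqrt{\pi(y^*)/\pi^*(y^*)}$ if $y^*$ exists, and $U=1$ otherwise. The variable $G$ is the sum of $1/\beta-s_\pi(y^+)+s_\pi(y^-)$ over the pairs in (5), and is zero when the pair term is absent. By (2), every summand is nonnegative.

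Given the prompt and its existence, $y^*$ has law $\pi^*$. Hence $\mathbb EU^2=1$ and
$$\Delta(\pi)\ge1-\mathbb EU=\tfrac12\mathbb E[\mathbf 1\{y^*\text{ exists}\}h_x(\pi)].$$
Also $Ue^{-G/2}\le(U^2+e^{-G})/2$, so $\Delta(\pi)\ge\frac12\mathbb E(1-e^{-G})\ge\frac14\Pr(G\ge1)$. Misranking implies $G\ge1$. This proves both lower bounds and shows that $0\le\Delta<1$.

Extend the round to an infinite i.i.d. sequence of sessions. The number $M$ actually run is a bounded stopping time. For each $\pi$, the running product of $e^{(L_\pi-L_{\pi^*})/2}/(1-\Delta(\pi))$ is a mean-one martingale. Stop these martingales at $M$ and sum over $\Pi$. Since $\pi_k$ maximizes the empirical objective, its term is at least $e^{M\Delta(\pi_k)}$. Jensen's inequality gives $\mathbb E[M\Delta(\pi_k)]\le d$.

Each session costs at most $2B$ rollouts. Set $m=\lfloor n/(4K\bar c)\rfloor\ge n/(8K\bar c)$, and let $X_i\in[0,1]$ be the cost of session $i$ divided by $2B$. Then $\mathbb E\sum_{i\le m}X_i\le\nu/4$, while $M<m$ implies $\sum_{i\le m}X_i>\nu-1$. Because $\mathbb Ee^{X_i}\le e^{2\mathbb EX_i}$, this event has probability at most $e^{1-\nu/2}$. Finally, $\mathbb E\Delta(\pi_k)\le d/m+\Pr(M<m)$. ∎

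**Proof of Theorem 4.** Set $\Lambda=1000K\ell^2$ and $C=64000$, so that $n\ge64K^2\Lambda dB$. Define
$$\kappa(x)=\big(1-(1-p(x))^B\big)\mathbf 1\{p(x)\ge B^{-3}\},\qquad \langle g\rangle=\mathbb E[\kappa(x)g(x)].$$
Expectations here cover both training and a fresh prompt. Since $\mathbb E(1-\kappa)\le f(B)+B^{-2}$, every bounded $g\ge0$ satisfies
$$\mathbb Eg\le\langle g\rangle+\big(f(B)+B^{-2}\big)\sup g.\tag{7}$$

Write $h_k=h_x(\pi_k)$ and $u_k=\prod_{1\le j<k}\bar\pi_j(r=0\mid x)$. The probability $e_k(x)$ that a round-$k$ session searches satisfies $\max\{p,u_k\}\le e_k\le p+u_k$. A search returns a completion with probability at least $\kappa(x)$, independently of $y_0,\dots,y_{k-1}$.

*Step 1: the recursion.* We show by induction that
$$\mathbb Eu_k\le2\varepsilon_{k-1},\qquad \mathbb E\Delta(\pi_k)\le\varepsilon_k/\Lambda,\qquad \langle e_kh_k\rangle\le2\varepsilon_k/\Lambda.\tag{8}$$
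The first claim holds for $k=1$. Suppose it holds for $k$. A session uses at most $2k-1$ rollouts before searching, and a search has mean length at most $\sum_{j=0}^{B-1}(1-p)^j$. Since $p\sum_j(1-p)^j\le1$,
$$\mathbb E\bar c\le2k+\sum_{j=0}^{B-1}\min\{\mathbb Eu_k,f(j)\}\le2k+2B\varepsilon_k\le4KB\varepsilon_k.$$
Lemma 10 now gives $\mathbb E\Delta(\pi_k)\le\varepsilon_k/(2\Lambda)+e^{1-16\Lambda}\le\varepsilon_k/\Lambda$, and it also gives the third claim. By Lemma 9, $u_{k+1}\le2B^{-5}+6e_kh_k$ wherever $\kappa>0$. Hence (7) and (4) yield
$$\mathbb Eu_{k+1}\le2B^{-5}+12\varepsilon_k/\Lambda+f(B)+B^{-2}\le2\varepsilon_k.$$

*Step 2: the output is correct.* Assume $K\ge2$. Fix the fitted policies and a prompt with $\kappa>0$. Alongside the output candidates $y_1,\dots,y_K$, draw independent auxiliary completions $y_0\sim\mu$ and $y^*\sim\pi^*$. Let $\omega=(y_0,\dots,y_{K-1})$, and let $\mathcal S$ be the event that $\omega$ would trigger a search. With $s=s_{\pi_K}$ and misranking referring to $\pi_K$, set
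$$g_0=\Pr(\mathcal S^c,\ \omega\text{ is misranked}),\qquad g_1=\Pr(\mathcal S,\ (\omega,y^*)\text{ is misranked}).$$
A fresh training group at this prompt is misranked with probability at least $\kappa(g_0+g_1)$. Lemma 10 and (8) therefore give $\langle g_0+g_1\rangle\le4\varepsilon_K/\Lambda$.

Suppose $\mathcal S^c$ holds and $\omega$ is not misranked. Then $y_0$ is wrong, and some $y_j$ with $1\le j<K$ is correct. By (2), each such $y_j$ has
$$s(y_j)>s(y_0)+1/\beta-1\ge\sup_ys(y)-1,$$
so it passes the output test. Each wrong candidate with index below $K$ scores more than $1/\beta-1>3$ below it and fails the test. The output is therefore the first correct candidate.

Suppose instead that $\mathcal S$ holds. Let $S_\omega$ be the set of completions $y$ that are wrong or make $(\omega,y)$ misranked. If $y_K\notin S_\omega$, every wrong candidate fails the output test. Applying Lemma 9 conditionally on $\omega$ gives
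$$\Pr(\mathcal S,\ y_K\in S_\omega)\le2g_1+2B^{-5}+6e_Kh_K.$$
Combining the two cases,
$$\langle q(r=0)\rangle\le20\varepsilon_K/\Lambda+2B^{-5}.\tag{9}$$
For $K=1$, we have $q=\bar\pi_1$, and (9) follows directly from Lemma 9 and (8).

*Step 3: the output stays close to the target.* Let $\sigma(x)$ be the probability that the selected index is not 1. It is zero if $K=1$. For $K\ge2$, define
$$\mathcal T=\{y:\ r(y)=1,\ \tfrac14\le\pi_K(y)/\pi^*(y)\le4\}.$$
Outside this ratio range, $\pi^*\le4(\sqrt{\pi_K}-\sqrt{\pi^*})^2$. Thus $\pi^*(\mathcal T^c)\le B^{-5}+4h_K$. Values of $s$ on $\mathcal T$ differ by at most $\ln16<3$, so index 1 is selected if all candidates lie in $\mathcal T$.

Selecting another index therefore requires one of three events:

- $y_1$ is wrong;
- $y_1$ is correct, $y_0$ is wrong, and $\omega$ is misranked;
- $y_0$ is correct and some candidate lies outside $\mathcal T$.

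By Lemma 9 and the independence of $y_0$,
$$\sigma\le(2B^{-5}+6h_1)+g_0+p\sum_{j=1}^K\big(2B^{-5}+8h_K+6h_j\big).$$
Since $e_1=1$ and $p\le e_j$, (8) gives $\langle\sigma\rangle\le44K\varepsilon_1/\Lambda+4KB^{-5}$.

The total variation distance between $q$ and $\pi_1$ is at most $\sigma+4h_1$, and their squared Hellinger distance is at most twice that. The triangle inequality then gives $h_x(q)\le18h_1+4\sigma$, so
$$\langle h_x(q)\rangle\le212K\varepsilon_1/\Lambda+16KB^{-5}.\tag{10}$$

*Step 4: value.* The failure bound follows from (7) and (9). For the gap, note that $q\le\sum_j\bar\pi_j\le K(4B^3+1)\mu\le B^4\mu$. Apply Proposition 5 with $L=4\ln B$, so that $3+L\le4\ell$. With (7), (9), and (10),
$$\mathbb E\,\mathrm{Gap}(q)\le(1+4\beta\ln B)\big(f(B)+B^{-2}\big)+\frac{20\varepsilon_K}\Lambda+2B^{-5}+4\beta\ell\Big(\frac{212K\varepsilon_1}\Lambda+16KB^{-5}\Big).$$
The choice of $\Lambda$ and the bound $\varepsilon_K\ge1/B$ give the stated inequality.

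For the unclipped fit, take $L=1/\beta$. Then $\mathrm{gap}_x(\pi_1)\le2$ everywhere, and $\mathrm{gap}_x(\pi_1)\le2B^{-5}+4h_1$ wherever $\kappa>0$. Equations (7) and (8) bound its expectation by $3\varepsilon_1$. ∎

Since $f(B)\le\varepsilon_K$ and $4\beta\ln B\le1/2$, Theorem 4 implies the upper bound in Theorem 1.

## Appendix B. Lower-Bound Proofs

Assume $n\le c\,dB/\ell^6$ with $c$ sufficiently small. The symbol $\gtrsim$ hides absolute constants that do not depend on $c$. Write $F(a)=\Pr(P\le1/a)$. Let $a^\circ$ be the power of two in $(B/(4\ell^2),B/(2\ell^2)]$, and set
$$\delta=F(a^\circ)+33\ell/B.$$
By (1), every prompt with $p(x)\ge1/B$ satisfies
$$\mathrm{gap}_x(q)\ge1-\beta\ln B-q(r=1\mid x).\tag{11}$$
At low temperature, $1-\beta\ln B\ge7/8$.

### B.1 From the Curve to Nested Scales

**Lemma 11 (Scale Extraction).** *If $\varepsilon_K>2\delta$, there are masses $1\ge\tau_1\ge\dots\ge\tau_{K+1}>\varepsilon_K/2$ and integers $32\le A_1\le\dots\le A_{K+1}\le B$ with the following properties. For all $k$, $\tau_k\le F(A_k)$. For $k\le K$, the ratio $m_k=\tau_k/\tau_{k+1}$ is an integer with $m_kA_k\ge B/(4\ell^2)$. Finally, $\prod_km_k\le B$.*

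*Proof.* If $j\ge a\ell$, then $f(j)\le F(a)+e^{-\ell}\le F(a)+1/B$. Split the sum in (3) into the range $j<32\ell$, the blocks $[a\ell,2a\ell)$ for powers of two $32\le a<a^\circ$, and the range $j\ge a^\circ\ell$. There are at most $\ell$ blocks, so
$$\varepsilon_k\le\delta+\frac{\ell^2}B\max_a\,a\min\{\varepsilon_{k-1},F(a)\}.$$
Let $a_k$ attain the maximum. Put $t_k=\min\{\varepsilon_{k-1},F(a_k)\}$ for $k\le K$, and $t_{K+1}=\varepsilon_K$. Since $\varepsilon_k>2\delta$,
$$t_{k+1}\le\varepsilon_k\le\frac{2\ell^2a_k}B\,t_k\le t_k.$$
Round each $t_k$ down to a power of two to obtain $\tau_k$. Set $A_k=\max_{i\le k}a_i$ and $A_{K+1}=A_K$. For $i\le\min\{k,K\}$ we have $\tau_k\le t_i\le F(a_i)$, which gives $\tau_k\le F(A_k)$. Also $m_k\ge t_k/(2t_{k+1})\ge B/(4\ell^2A_k)$, and $\prod_km_k\le2/\varepsilon_K\le B$. ∎

### B.2 Independent Copies and Hidden Pairs

Every construction uses a uniform reference policy and $D=\lfloor d/\ell^2\rfloor$ disjoint copies of a finite prompt set. These prompts are equally likely and have total mass $\tau$. One further prompt, on which all completions are correct, carries the remaining mass.

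Each copy has an independent, uniformly distributed hidden parameter. Except in the proof of Theorem 6(a), $\Pi$ consists of the Boltzmann policies for all parameter choices. There are at most $e^{\ell^2}$ choices per copy, so $\ln|\Pi|\le d$. Every construction satisfies $\rho(p\le t)\le\Pr(P\le t)$ for all $t$, and hence lies in $\mathcal I(f,d)$.

It suffices to bound the gap on average over the parameters. Let $I$ be an independent uniform copy, and let $N_I$ count the rollouts made on it. Then
$$\mathbb EN_I\le n/D\le2cB/\ell^4.$$
Prompt gaps are nonnegative. If each copy has $m$ prompts, the expected total gap is therefore at least $\tau/m$ times the expected gap at any designated prompt of copy $I$.

A *simulated run* uses the same learner randomness and the same other copies, but replaces the scores on copy $I$. Without loss of generality, the learner is defined, and obeys its restrictions, on every score sequence.

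**Lemma 12 (Hidden Pair).** *Suppose each copy's verifier differs from a fixed $r_0$ only at a pair $(x^\circ,y^\circ)$, uniform over $Q\ge B/(8\ell^2)$ possibilities. Let $\tilde q$ be the output of the simulated run that uses $r_0$ on copy $I$. Then $\tilde q$ is independent of that copy's pair, and it equals the true output with probability at least $1-1/(100\ell)$.*

*Proof.* The simulated run does not depend on the pair, and the two runs agree until the pair is queried. Fix $b>0$. If they differ, then either $N_I>b$ or the pair is among the first $\lfloor b\rfloor$ simulated queries on copy $I$. This has probability at most $n/(Db)+b/Q$. Optimizing $b$ gives $2\sqrt{n/(DQ)}\le8\sqrt c/\ell$. ∎

The lemma yields three bounds that hold for any number of rounds.

**(H1) A hidden correct completion.** Use one prompt per copy, $a^\circ$ completions, $r_0\equiv0$, and $\tau=F(a^\circ)$. The simulated output has expected success probability $1/a^\circ$. By (11),
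$$\mathfrak M_\infty(n)\ge F(a^\circ)\big(1-\beta\ln B-1/a^\circ-1/(100\ell)\big).\tag{12}$$

**(H2) A hidden wrong completion.** Use $m=\lceil B/\ell\rceil$ prompts per copy, two completions, $r_0\equiv1$, and $\tau=1$. The prompts with pass rate $1/2$ have mass $1/m\le F(2)$. The simulated output has expected success probability $1/2$ at $x^\circ$. At low temperature, (11) gives $\mathfrak M_\infty(n)\gtrsim\ell/B$.

For any $\beta\le1$, we have $\pi^*(y^\circ\mid x^\circ)\le1/(1+e)$, while $\tilde q(y^\circ\mid x^\circ)\ge1/2$ with probability at least $1/2$. Pinsker's inequality then gives $\mathfrak M_\infty(n)\gtrsim\beta\ell/B$.

**(H3) A hidden second solution.** Let $32\le a\le\min\{B,e^{1/\beta}\}$, $m\le B$, $ma\ge B/(4\ell^2)$, and $\tau\le F(a)$. Use $m$ prompts per copy and completions $0,\dots,a-1$, with $r_0=\mathbf 1\{y=0\}$ and $y^\circ\ne0$. Then
$$\pi^*(y^\circ\mid x^\circ)=\frac{e^{1/\beta}}{2e^{1/\beta}+a-2}\ge\frac13.$$
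By Markov's inequality, $\tilde q(y^\circ\mid x^\circ)<1/4$ with probability at least $27/31$. Pinsker's inequality gives
$$\mathfrak M_\infty(n)\gtrsim\beta\tau/m.\tag{13}$$

**Proof of the unlimited-round bound in Theorem 1.** Constructions H1 and H2 give $\mathfrak M_\infty(n)\gtrsim\delta$. By (4), $\varepsilon_\ell\le4/B+F(a^\circ)\le\delta$.

It remains to obtain $\beta\varepsilon_1$. If $\varepsilon_1\le2\delta$, the same bound suffices. Otherwise, apply Lemma 11 with $K=1$ and use H3 with $(a,m,\tau)=(A_1,m_1,\tau_1)$. Here $\tau/m>\varepsilon_1/2$, so (13) gives $\mathfrak M_\infty(n)\gtrsim\beta\varepsilon_1$. ∎

### B.3 One Level per Round

**Proof of the $K$-round bound in Theorem 1.** The preceding proof supplies the term $\beta\varepsilon_1$ and handles the case $\varepsilon_K\le2\delta$. Assume $\varepsilon_K>2\delta$, and take the scales of Lemma 11.

*Construction.* Each copy has prompts $x\in\prod_{k\le K}[m_k]$ and completions $y\in\prod_{k\le K+1}[A_k]$. Set $\tau=\tau_1$. The hidden parameter is a uniform prompt $v$ and an independent uniform completion $z$. It has at most $B^{K+2}\le e^{\ell^2}$ values.

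The *level* $\lambda(x)$ is the first coordinate at which $x$ differs from $v$, with $\lambda(v)=K+1$. Define
$$r(x,y)=\mathbf 1\{y_{\lambda(x)}=z_{\lambda(x)}\}.$$
Level $k$ has pass rate $1/A_k$. Levels $k$ and above have total mass $\tau_k\le F(A_k)$, as required.

*Simulation.* In simulated round $k$, copy $I$ answers with $r\cdot\mathbf 1\{\lambda(x)\le k\}$. Let $\mathcal F_k$ be generated by $I$, the learner's randomness, the other copies, and the first $k$ coordinates of $v$ and $z$. The simulated sessions and schedule for round $k$ are $\mathcal F_{k-1}$-measurable. The simulated output is $\mathcal F_K$-measurable, so it is independent of $z_{K+1}$. Its expected success probability at $v$ is at most $1/32$.

We show that the true and simulated runs agree with probability at least $0.97$. Set
$$b=\Big\lfloor\frac B{320000\,\ell^4}\Big\rfloor,\qquad \zeta=\frac1{200K},\qquad W=800Kb.$$
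For small $c$, Markov's inequality gives $\Pr(N_I>b)\le0.01$.

*Cutting the schedule.* Consider the simulated schedule for round $k$. Call a session *deep* if its prompt lies in copy $I$ and has level at least $k$. Its *zero path* is the sequence of completions it would query if all its scores were zero. Mark the slots of the first $A_k$ queries on each deep zero path, or all of its queries if the path is shorter.

Cut the schedule immediately after the $W$-th marked slot. If there are fewer than $W$ marked slots, retain the whole schedule. Let $w_i\le A_k$ be the number of retained marked slots of deep session $i$. All these objects are $\mathcal F_{k-1}$-measurable, and $\sum_iw_i\le W$.

*The retained schedule rarely solves a higher level.* Let $\mathcal D_k$ be the event that a deep session of level above $k$ has a correct completion on the retained part of its zero path.

Given $\mathcal F_{k-1}$, a deep session has level above $k$ with probability $1/m_k$. Given also $v$, each completion on its zero path is correct with probability at most $1/A_k$. If $w_i<A_k$, the retained path has exactly $w_i$ queries, so it contains a success with probability at most $w_i/A_k$. If $w_i=A_k$, the same bound is trivial. Therefore
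$$\sum_{k=1}^K\Pr(\mathcal D_k)\le\sum_{k=1}^K\frac W{m_kA_k}\le\frac{3200K^2\ell^2b}B\le0.01.$$

*Passing the cut is expensive.* Let $\mathcal E_k$ be the event that a cut is made, but running the retained schedule in full against the true verifier uses at most $b$ rollouts on copy $I$.

Call deep session $i$ *short* if one of its first $\lfloor\zeta w_i\rfloor$ zero-path completions is correct. Given $\mathcal F_{k-1}$, this has probability at most $\zeta w_i/A_k\le\zeta$. A session that is not short makes at least $\zeta w_i$ rollouts before the cut.

When a cut is made, $\sum_iw_i=W$. By Markov's inequality, short sessions carry more than half of this sum with probability at most $2\zeta$. Otherwise the retained schedule uses at least $\zeta W/2=2b$ rollouts on copy $I$. Hence $\sum_k\Pr(\mathcal E_k)\le2K\zeta=0.01$.

*Coupling.* Suppose $N_I\le b$ and none of the events $\mathcal D_k,\mathcal E_k$ occurs. If the runs agree before round $k$, they use the same sessions and schedule in that round. The true round cannot pass the cut, because doing so would force $N_I>b$.

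Within the retained schedule, levels at most $k$ receive the same scores in both runs. Higher levels receive only zeros in both runs, since $\mathcal D_k$ fails. The runs thus agree throughout round $k$, including the decision to end it. By induction, their outputs agree.

Applying (11) at the prompt $v$ now gives
$$\mathfrak M_K(n)\ge\tau_{K+1}\Big(\frac78-\frac1{32}-0.03\Big)\ge\frac{\varepsilon_K}4.\qquad∎$$

### B.4 One-Shot Optimality Proofs

**Proof of Theorem 6.** An unrestricted learner can simulate the fitting oracle with a fixed tie-breaking rule. The bound $\mathfrak M_\infty(n)\gtrsim\delta$ therefore handles both parts when $\varepsilon_1\le2\delta$. Otherwise, take $(a,m,\tau)=(A_1,m_1,\tau_1)$ from Lemma 11 with $K=1$, so that $\tau/m>\varepsilon_1/2$.

*Part (a).* Give each copy $2n+2$ prompts. Use $2ma$ completions, and fix a set $V$ of $2m$ of them. Independently for each prompt, choose a uniform element $o_x\in V$ and a uniform two-element set $H_x\subset V^c$. The correct completions are $(V\setminus\{o_x\})\cup H_x$, so $p(x)\ge1/a$.

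Let $\pi^V$ be the Boltzmann policy of the verifier $\mathbf 1_V$. Let $\Pi$ contain the $2^D$ policies that equal either $\pi^V$ or $\pi^*$ on each copy, and equal $\mu$ on the extra prompt. The oracle breaks ties toward $\pi^V$ on each copy.

The policy $\pi^V$ has a smaller normalizer than $\pi^*$, and $\mathbf 1_V\ge r$ outside $H_x$. Thus $\pi^V>\pi^*$ outside $H_x$. Because the weights are nonnegative, every fit equals $\pi^V$ on copy $I$ until a rollout on that copy lands in some $H_x$.

Until that moment, the run agrees with a simulation that does not depend on the sets $H_x$ of copy $I$. Each simulated query lands in its set with probability at most $1/(m(a-1))$. The argument of Lemma 12 shows that, with probability at least $0.99$, no rollout on copy $I$ does so.

Condition on such a run. At least half of the copy's prompts are unvisited, and their hidden variables retain the prior law. At an unvisited prompt, the mean reward $\bar r$ equals $1-1/(2m)$ on $V$ and is at most $1/31$ elsewhere. Write $\alpha=e^{1/\beta}\ge B^8$. Since $2ma\le2B^2\le\alpha^{1/2-1/31}$,
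$$\mathbb E_\mu e^{\bar r/\beta}\le\frac{(2m+1)\,\alpha^{1-1/(2m)}}{2ma},\qquad Z\ge\frac{(2m+1)\,\alpha}{2ma}.$$
By the Gibbs variational identity, the expected value of any output at this prompt is at most $\beta\ln\mathbb E_\mu e^{\bar r/\beta}$. The optimal value is $\beta\ln Z$, so the expected gap is at least $1/(2m)$. The total expected gap is at least $0.99\,\tau/(4m)\ge\varepsilon_1/10$.

*Part (b).* Use H3. On copy $I$, an output in $\Pi$ corresponds to some pair $(x',y')$. By Lemma 12, this pair differs from the hidden one with probability at least $1-1/31-0.01$. In that case the output puts mass at least $1/3$ on the wrong completion $y'$ at $x'$. Equation (11) gives gap at least $7/8-2/3$ there. The total expected gap is therefore $\gtrsim\tau/m\gtrsim\varepsilon_1$. ∎

**Proof of Proposition 7.** Run Algorithm 1 with $K=1$ and return $\pi_1$. Each search trial rejects with probability $(1-p)(1-e^{-1/\beta})$. Hence $\bar c\le2B\tilde\varepsilon$, and a search fails with probability at most $\tilde\varepsilon$. With $\Lambda$ as in Appendix A, Lemma 10 gives $\mathbb E[\mathbf 1\{y^*\text{ exists}\}h_1]\le2\tilde\varepsilon/\Lambda$.

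Since $\ln(\pi_1/\pi^*)\le2/\beta$, equations (1) and (6) give $\mathrm{gap}_x(\pi_1)\le\min\{2,5h_1\}$. The expected gap is at most $2\tilde\varepsilon+10\tilde\varepsilon/\Lambda\le3\tilde\varepsilon$.

For the lower bound,
$$B\tilde\varepsilon\le\mathbb E\min\{B,1/P,e^{1/\beta}\}\le32+\sum_aaF(a),$$
where $a$ runs over the powers of two in $[32,\min\{B,e^{1/\beta}\}]$. If $\tilde\varepsilon\le64/B$, use H2. Otherwise some such $a$ has $aF(a)/B\ge\tilde\varepsilon/(2\ell)$, and H3 applies with $m=B/a$ and $\tau=F(a)$. In both cases, $\mathfrak M_\infty(n)\gtrsim\beta\tilde\varepsilon/\ell\gtrsim\tilde\varepsilon/\ell^2$. ∎

**Proof of Proposition 8.** Use $m=\lceil\max\{1/F(a),B/a\}\rceil\le B$ prompts per copy, $a$ completions, and $\tau=1$. Every completion is correct except at a hidden prompt $x^\circ$, where only a hidden completion $y^\circ$ is correct.

The queries do not depend on the hidden pair, so they include it with probability at most $n/(Dma)\le0.01$. Otherwise the run agrees with a simulation that returns zero at $x^\circ$ and is independent of $y^\circ$. The simulated output has expected success probability at most $1/2$ there. Equation (11) gives total expected gap $\gtrsim1/m$. ∎

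## Appendix C. Consequences of the Recursion

**Proof of (4).** The formula for $\varepsilon_1$ is immediate. The map defining (3) is monotone and $\varepsilon_1\le\varepsilon_0$, so the sequence is nonincreasing. Clearly $\varepsilon_k\ge1/B$, and $\varepsilon_k\ge f(B)$ follows by induction. Splitting the sum at $B/2$ gives
$$\varepsilon_k\le1/B+\varepsilon_{k-1}/2+f(B/2)/2.$$
Hence $\varepsilon_k\le2^{-k}+2/B+f(B/2)$. ∎

By monotonicity and the unlimited-round bound, the inequality $\mathfrak M_K(n)\ge cR_K(B)$ in Theorem 1 also holds for $K>\ell$. The next two proofs use this extension.

**Proof of Corollary 2.** The upper bound is Theorem 4. For the lower bound, let $B'$ be the power of two in $(B/(2\ell),B/\ell]$. Each $\varepsilon_k(B)$ is an average of a nonincreasing sequence, so induction gives $\varepsilon_k(B)\le\varepsilon_k(B')$. Splitting the sum at $B'$ then gives
$$R_K(B)\le R_K(B')/\ell+(1+\beta)f(B').$$
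The stated budget satisfies the lower-bound hypotheses at $B'$. Theorem 1 gives $R_K(B')\le\mathfrak M_K/c$. With $a^\circ$ defined at $B'$, we have $f(B')\le F(a^\circ)+e^{-B'/a^\circ}=F(a^\circ)+o(1/B)$, and (12) gives $F(a^\circ)\le(1+o(1))\mathfrak M_K$. Since $R_K(B)\ge1/B$, the claim follows. ∎

**Proof of Corollary 3.** Part (a) follows from $f(B)\le R_K(B)\le2\varepsilon_1\asymp B^{-\gamma}$.

For part (b), write $A=C_{\rm cov}$ and $S=(1+\beta A)/\eta+A\eta^{-1/K}$. Since $f(j)\le1/B$ for $j\ge A\ln B$,
$$\varepsilon_k\le2/B+\theta\varepsilon_{k-1},\qquad \theta=A\ln B/B.$$
For $\theta\le1/2$, this gives $\varepsilon_k\le4/B+\theta^k$. Take $B$ to be a power of two of order $S\ln S$, with a sufficiently large constant, and use $\min\{K,\ell\}$ rounds. Theorem 1 then gives gap at most $\eta$.

Conversely, $f(j)\ge1/4$ for $j\le A$. If $B<A$, then $R_K(B)\ge1/4$. If $B\ge A$, then $\varepsilon_k\ge A\varepsilon_{k-1}/(4B)$, so
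$$R_K(B)\ge\max\Big\{\frac1B,\ \frac{\beta A}{4B},\ \Big(\frac A{4B}\Big)^K\Big\}.$$
Take $B$ to be a power of two of order $S$, with a sufficiently small constant. In either case $cR_K(B)>\eta$, and Theorem 1 gives the lower bound. The smallness assumptions in part (b) ensure that its hypotheses hold for both choices of $B$. ∎
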